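# A Short Consistency Proof for the Mixed Lognormal Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The claim counts of a heterogeneous insurance portfolio can be modeled as independent Poisson variables whose means are drawn from a risk distribution $F$. Carriere (1993) estimated $F$ by a mixture of lognormal distributions. He proved strong uniform consistency when $F$ is continuous, satisfies $F(0)=0$ and is determined by its moments. We give a short, self-contained proof of his full theorem under the same assumptions. One bound on the inverse of the estimator reduces the analysis to a diagonal selection and dominated convergence. The theorems of Fréchet–Shohat and Pólya are not used, and neither is any other result on weak convergence.

**Keywords:** Risk distribution, moment matrices, quantile function, dominated convergence.

**Abbreviated Title:** A Short Consistency Proof

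## 1. Introduction

Let the claim counts $N_1,N_2,\ldots$ be independent, with

$$\Pr(N_i=n)=\int_{(0,\infty)}\frac{e^{-\lambda}\lambda^n}{n!}\,dF(\lambda),\qquad n=0,1,\ldots \tag{1.1}$$

Our standing assumptions are that $F$ is continuous, that $F(0)=0$, and that the moments $m_k=\int\lambda^k\,dF(\lambda)$ are finite and belong to no other distribution on $[0,\infty)$. Uniqueness on the whole real line implies this last condition.

A portfolio of $T$ policies gives the empirical factorial moments $\hat m_0=1$ and

$$\hat m_k=\frac1T\sum_{i=1}^T N_i(N_i-1)\cdots(N_i-k+1),\qquad k\ge1. \tag{1.2}$$

Carriere (1993) fits to them the mixture

$$\tilde F(\lambda)=\sum_{j=1}^{\rho}\pi_j\,\Phi\!\left(\frac{\log(\lambda/\beta_j)}{\sigma}\right),\qquad\lambda>0, \tag{1.3}$$

where $\Phi$ is the standard normal distribution function and the parameters are those of Section 3. His main result is the consistency of $\tilde F$, which is Theorem 5 in his paper and in this one. We prove it together with his Theorem 3 on the moments of $\tilde F$. Beyond elementary algebra and calculus, we use three facts.

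- *Sylvester's criterion:* a real symmetric matrix is positive definite if and only if its leading principal minors are positive.
- *The strong law:* averages of independent, identically distributed, integrable variables converge almost surely to their mean.
- *Dominated convergence:* if measurable functions converge almost everywhere and are bounded in absolute value by one integrable function, then their integrals converge to the integral of the limit.

We turn to earlier work. Tucker (1963) and Simar (1976) studied the estimation of $F$ in the model (1.1). Lindsay (1989) gave the discrete moment estimator of which (1.3) is a smoothed version. Carriere's proof quotes Lindsay's construction, determinant criteria from Shohat and Tamarkin (1943), the moment convergence theorem of Fréchet and Shohat (1931), and Pólya's theorem on uniform convergence.

The shortest complete route previously known to us fills in the last two citations with their textbook proofs; see Billingsley (1995, Sections 25 and 30) for the moment theorem. That route has five steps.

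1. Prove tightness by Markov's inequality.
2. Select a convergent subsequence of distribution functions, make its limit right-continuous, and check that no mass is lost.
3. Pass from distribution functions to integrals by the Helly–Bray theorem or Skorokhod's representation theorem.
4. Identify the moments of the limit by uniform integrability.
5. Obtain uniform convergence from Pólya's theorem.

We make the selection among the *inverse* functions instead. Their limit is already a random variable on $(0,1)$, so it needs no modification and no representation theorem. Markov's inequality becomes an explicit integrable majorant. We thus keep Markov's inequality and the diagonal selection, while each of the theorems in steps 3–5 is replaced by one application of dominated convergence.

The simplification lies in this arrangement, and the individual devices are old. The selection argument is Helly's, and the use of quantile functions on $(0,1)$ is familiar from Skorokhod's theorem. Gushchin and Borzykh (2017) take a related view when they describe tightness and uniform integrability by integrated quantile functions. The algebra in Section 2 is classical Gaussian quadrature (see Szegő, 1975, Chapter 3), included so that no work is left to a citation. The moment calculation in Section 3, the argument for Lemma 4, and parts a) and d) of Theorem 5 follow Carriere.

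## 2. A Truncated Moment Problem

Let $s=(s_0,s_1,\ldots)$ be a real sequence with $s_0=1$. Its moment matrices and shifted moment matrices are

$$M_k(s)=(s_{i+j})_{i,j=0}^k,\qquad M_k'(s)=(s_{i+j+1})_{i,j=0}^k.$$

Put

$$\rho(s)=\sup\{n\ge0:\ \det M_k(s)>0\text{ and }\det M_k'(s)>0\text{ for }0\le k<n\}. \tag{2.1}$$

Let $\Lambda$ be the linear functional on real polynomials with $\Lambda(t^k)=s_k$. By Sylvester's criterion, an integer $\rho\ge1$ satisfies $\rho\le\rho(s)$ if and only if

$$\Lambda(h^2)>0\quad\text{and}\quad\Lambda(th^2)>0\qquad\text{for all }h\ne0\text{ with }\deg h<\rho. \tag{2.2}$$

Fix such a $\rho$ and let

$$P(t)=P(t;s)=\det\begin{bmatrix}s_0&\cdots&s_{\rho-1}&1\\ s_1&\cdots&s_\rho&t\\ \vdots&&\vdots&\vdots\\ s_\rho&\cdots&s_{2\rho-1}&t^\rho\end{bmatrix}. \tag{2.3}$$

The coefficient of $t^\rho$ is $\det M_{\rho-1}(s)>0$. For $0\le k<\rho$, the number $\Lambda(t^kP)$ is a determinant with two equal columns. Hence $\Lambda(hP)=0$ whenever $\deg h<\rho$.

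If $P$ had a nonreal or repeated root, we could write $P=((t-a)^2+b^2)h$ with $a,b$ real and $h$ a real polynomial of degree $\rho-2$. Then (2.2) would give the contradiction

$$0=\Lambda(hP)=\Lambda\big(((t-a)h)^2\big)+b^2\Lambda(h^2)>0.$$

So $P$ has real roots $r_1(s)<\cdots<r_\rho(s)$, and the Vandermonde system

$$\sum_{j=1}^\rho\tau_jr_j^k=s_k,\qquad 0\le k<\rho, \tag{2.4}$$

has a unique solution $\tau_1(s),\ldots,\tau_\rho(s)$.

The identity $\Lambda(f)=\sum_j\tau_jf(r_j)$ holds for $\deg f<\rho$ by (2.4). It also holds for $f=hP$ with $\deg h<\rho$, since both sides vanish. By division with remainder it holds for all $f$ with $\deg f<2\rho$. Apply it to $h^2$ and $th^2$, where $h=P/(t-r_j)$. Only the $j$th term survives, so (2.2) gives $\tau_j>0$ and $\tau_jr_j>0$. This proves the first lemma.

**Lemma 1.** If $1\le\rho\le\rho(s)$, then $P(t;s)$ has $\rho$ distinct positive roots $r_j$, the weights $\tau_j$ are positive, and $\sum_j\tau_jr_j^k=s_k$ for $0\le k\le2\rho-1$. □

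Two observations about (2.1) will also be needed. For finite $\rho$, the condition $\rho\le\rho(s)$ consists of finitely many strict polynomial inequalities in $s_1,\ldots,s_{2\rho-1}$, so it survives small perturbations. For the true moment sequence $m$, we have $\Lambda(f)=\int f\,dF$. Then (2.2) holds for every $\rho$, because $F$ is carried by $(0,\infty)$ and gives no mass to the finitely many zeros of $h$. We have shown the following.

**Lemma 2.** a) The condition $\rho\le\rho(s)$ is open in $(s_1,\ldots,s_{2\rho-1})$.

b) $\rho(m)=\infty$. □

## 3. The Estimator and Its Moments

Suppose that at least one claim has been observed. Then $\hat m_1>0$, so $\rho(\hat m)\ge1$. Also $\rho(\hat m)<\infty$, because (2.2) forces $s_{2\rho-1}>0$, whereas $\hat m_k=0$ for $k>\max_{i\le T}N_i$.

Fix $1\le\rho\le\rho(\hat m)$ and set

$$m_k^*=\hat m_k\,e^{-k^2\sigma^2/2}. \tag{3.1}$$

Call $\sigma>0$ *admissible* if $\rho\le\rho(m^*)$. By Lemma 2a, all sufficiently small $\sigma$ are admissible, and these are the values that Carriere uses. For admissible $\sigma$, the estimator is (1.3) with

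$$\beta_j=r_j(m^*),\qquad\pi_j=\tau_j(m^*).$$

By Lemma 1 these numbers are positive and $\sum_j\pi_j=1$. Thus $\tilde F$ is a continuous, strictly increasing map of $(0,\infty)$ onto $(0,1)$. Its $j$th component is the law of $\beta_je^{\sigma Z}$, with $Z$ standard normal. Its moments are therefore finite and equal to

$$\tilde m_k=e^{k^2\sigma^2/2}\sum_{j=1}^\rho\pi_j\beta_j^k. \tag{3.2}$$

For $k\le2\rho-1$ the sum is $m_k^*$, and so $\tilde m_k=\hat m_k$.

The effect of letting $\sigma\to0$ plays no part in the consistency proof, but it is easily found. Let $\hat F$ be Lindsay's estimator, which has mass $\tau_j(\hat m)$ at $r_j(\hat m)$. As $\sigma\to0$, the polynomial $P(t;m^*)$ tends to $P(t;\hat m)$, which changes sign at each of its $\rho$ roots. Hence $\beta_j\to r_j(\hat m)$, and then $\pi_j\to\tau_j(\hat m)$ by (2.4). For $\lambda\ne r_j(\hat m)$, the $j$th term of (1.3) tends to $\tau_j(\hat m)\,\mathrm I(r_j(\hat m)\le\lambda)$, where $\mathrm I$ denotes an indicator. Both parts of the next theorem are now proved.

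**Theorem 3.** Let $1\le\rho\le\rho(\hat m)$.

a) For admissible $\sigma$, we have $\tilde m_k=\hat m_k$ for $k=1,\ldots,2\rho-1$.

b) With the sample and $\rho$ fixed, $\tilde F$ converges in distribution to $\hat F$ as $\sigma\to0$. □

## 4. Consistency Results

A Poisson variable with mean $\lambda$ has $k$th factorial moment $\lambda^k$. The nonnegative summands in (1.2) therefore have mean $m_k$. By the strong law, with probability one $\hat m_k\to m_k$ for every $k$. On this event, Lemma 2 shows that $\rho(\hat m)$ eventually exceeds any fixed integer. This gives the following.

**Lemma 4.** With probability one, $\hat m_k\to m_k$ for every $k$ and $\rho(\hat m)\to\infty$ as $T\to\infty$. □

From now on, take $\rho=\rho(\hat m)$, let $\sigma$ be any admissible value chosen as a function of the sample, and write $\tilde F_T$ for the estimator. If no claim has been observed, let $\tilde F_T$ be the standard lognormal distribution. This convention is immaterial, since almost surely it applies to only finitely many $T$. The sample takes countably many values, so all functions of it are measurable.

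**Theorem 5.** Let $F$ be continuous and determined by its moments, with $F(0)=0$. As $T\to\infty$, statements a)–c) hold on a single event of probability one.

a) $\tilde m_k\to m_k$ for every $k\ge1$.

b) $\int g\,d\tilde F_T\to\int g\,dF$ for every bounded continuous function $g$ on $(0,\infty)$.

c) $\sup_{\lambda>0}|\tilde F_T(\lambda)-F(\lambda)|\to0$.

In addition:

d) $E|\tilde F_T(\lambda)-F(\lambda)|^r\to0$ and $E[\tilde F_T(\lambda)^r]\to F(\lambda)^r$ for all $r>0$ and $\lambda>0$.

*Proof:* For a)–c), fix a sample path in the event of Lemma 4.

a) For fixed $k$ we eventually have $k\le2\rho-1$. Theorem 3a then gives $\tilde m_k=\hat m_k\to m_k$.

b) and c) Let $X_T:(0,1)\to(0,\infty)$ be the inverse of $\tilde F_T$. It is increasing, and under Lebesgue measure it has distribution function $\tilde F_T$. By a), $C_k=\sup_T\tilde m_{2k}$ is finite. Since $(1-u)X_T(u)^{2k}\le\int_u^1X_T(v)^{2k}\,dv\le C_k$, we have

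$$X_T(u)^k\le\sqrt{\frac{C_k}{1-u}},\qquad 0<u<1. \tag{4.1}$$

The right side is integrable and does not depend on $T$.

Choose $\lambda_T>0$ at which $|\tilde F_T-F|$ is within $1/T$ of its supremum. It suffices to show that every subsequence has a further subsequence along which

$$\int g\,d\tilde F_T\to\int g\,dF\qquad\text{and}\qquad\tilde F_T(\lambda_T)-F(\lambda_T)\to0. \tag{4.2}$$

Given a subsequence, use the diagonal procedure to refine it so that $X_T(q)$ converges for every rational $q\in(0,1)$ and $\lambda_T$ tends to some $\lambda_\infty\in[0,\infty]$. All limits in the proof of (4.2) are taken along this refinement.

Put $X=\limsup X_T$. This function is nonnegative and nondecreasing, and it is finite by (4.1). For rational $q<u$ we have

$$X(q)\le\liminf X_T(u)\le X(u).$$

Thus $X_T(u)\to X(u)$ wherever $X$ is continuous, which is at all but countably many $u$. By (4.1) and dominated convergence,

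$$\int_0^1X^k\,du=\lim\int_0^1X_T^k\,du=m_k,\qquad k\ge1.$$

Since $F$ is determined by its moments, $X$ has distribution function $F$. In particular, $X>0$ and $X\ne\lambda_\infty$ almost everywhere, because $F(0)=0$ and $F$ has no atoms. Consequently, almost everywhere,

$$g(X_T)-g(X)\to0\qquad\text{and}\qquad \mathrm I(X_T\le\lambda_T)-\mathrm I(X\le\lambda_T)\to0.$$

Both differences are uniformly bounded. Integrating them over $(0,1)$ gives (4.2), by dominated convergence.

d) By c), $|\tilde F_T(\lambda)-F(\lambda)|^r\to0$ and $\tilde F_T(\lambda)^r\to F(\lambda)^r$ almost surely. These variables lie in $[0,1]$, so their expectations converge as well. □

## References

Billingsley, P. (1995). *Probability and Measure*, 3rd edition. Wiley, New York.

Carriere, J. (1993). A Mixed Lognormal Estimator of a Risk Distribution. *Actuarial Research Clearing House*, 1993, Vol. 1.

Fréchet, M. and Shohat, J. (1931). A Proof of the Generalized Second-Limit Theorem in the Theory of Probability. *Transactions of the American Mathematical Society*, Vol. 33, pp. 533–543.

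Gushchin, A.A. and Borzykh, D.A. (2017). Integrated Quantile Functions: Properties and Applications. *Modern Stochastics: Theory and Applications*, Vol. 4. arXiv:1801.00977.

Lindsay, B.G. (1989). Moment Matrices: Applications in Mixtures. *The Annals of Statistics*, Vol. 17, pp. 722–740.

Shohat, J.A. and Tamarkin, J.D. (1943). *The Problem of Moments*. American Mathematical Society, New York.

Simar, L. (1976). Maximum Likelihood Estimation of a Compound Poisson Process. *The Annals of Statistics*, Vol. 4, pp. 1200–1209.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society, Providence.

Tucker, H.G. (1963). An Estimate of the Compounding Distribution of a Compound Poisson Distribution. *Teoriya Veroyatnostei i ee Primeneniya*, Vol. 8, pp. 211–216.
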